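# On Average Embeddings of the Rank and the Schatten p-Quasi-Norms into the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We first prove inequalities for finite families of real or complex matrices. They hold for all $p\in[0,1]$, the rank included, with constants independent of $p$ and of the dimensions. For any probability measure on the family, the distance $\|A-B\|_p^p$ dominates a nuclear norm distance that keeps at least $1/8$ of its average. In contrast, keeping every rank distance between $n\times n$ matrices can cost a factor of order $n$. We also obtain a Poincaré inequality with constant $12/\lambda$ for reversible Markov chains with spectral gap $\lambda$, and a noncommutative Khintchine inequality for $p$-th powers with constant $36$. These inequalities extend to nonnegative concave functions of the singular values that vanish at zero.

We then consider square matrices observed on a regular pattern. Suppose the pattern has degree at least $2s$ and normalized second singular value at most $1/(8s)$. Then every rank $s$ matrix whose $s\times s$ minors are all nonzero is the unique Schatten $p$ minimizer for all $p$ below a threshold depending on the matrix. For arbitrary matrices and noisy data we give an entrywise estimate outside a prescribed fraction of the rows and columns.

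**Keywords and Phrases:** singular values, Schatten p-quasi-norm, rank metric, average distortion, operator scaling, matrix completion

**Subject Classifications:** 15A60; 46B85; 15A83

## 1 Introduction

Matrices are real or complex unless we say otherwise. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, and put $\|X\|_p^p=\sum_i\sigma_i^p(X)$. For $p=0$ this means the rank, and for $p=1$ it is the nuclear norm. A low-rank matrix $M$ is often sought from linear measurements $\mathcal A(M)$ by solving

$$\text{minimize }\ \|X\|_p^p\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(M). \tag{1}$$

More generally, write $[X]_f=\sum_i f(\sigma_i(X))$. For $q=1,2$, let $\mathcal F_q$ be the class of functions $f(x)=g(x^q)$, where $g:[0,\infty)\to[0,\infty)$ is concave and $g(0)=0$. A jump at $0$ is allowed. Then $\mathcal F_1\subset\mathcal F_2$, and $\mathcal F_q$ covers $\|X\|_p^p$ for $0\le p\le q$.

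The analysis of (1) rests on the concave Mirsky inequality

$$\sum_i|f(\sigma_i(A))-f(\sigma_i(B))|\le [A-B]_f,\qquad f\in\mathcal F_1 .$$

It was conjectured for powers in [17] and proved in [2], [9], [24]. Lai, Liu, Li and Wang [13] approach it by passing from $A$ to $f(|A|)$ and invoking the case $p=1$. They use it to show that (1) recovers rank $s$ matrices for small $p$ when the restricted isometry constant satisfies $\delta_{2s}<1$.

Their work suggests two questions. First, can a whole family of matrices be reduced to the case $p=1$? For vectors nothing is lost in such a reduction, since $\sum_i|x_i-y_i|^p$ is an $L_1$ distance when $p\le1$. Second, what can be said about matrix completion? There $\delta_{2s}<1$ fails as soon as one entry is unobserved. We treat both questions by one scaling argument.

Our main result is that the reduction is possible on average.

**Theorem 1.1** *Let $A_1,\dots,A_N$ be $m\times n$ matrices, let $\pi$ be a probability vector, and let $f\in\mathcal F_1$. There are Hermitian matrices $B_1,\dots,B_N$ of some common size such that $\|B_i-B_j\|_1\le[A_i-A_j]_f$ for all $i,j$, and*

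$$\sum_{i,j}\pi_i\pi_j[A_i-A_j]_f\le 8\sum_{i,j}\pi_i\pi_j\|B_i-B_j\|_1 .$$

Consequently, suppose that weights $w_{ij}\ge0$ satisfy $\sum\pi_i\pi_j\|X_i-X_j\|_1\le\sum w_{ij}\|X_i-X_j\|_1$ for matrices of every size. Then the same inequality holds for every $[\,\cdot\,]_f$ with $f\in\mathcal F_1$, up to the factor $8$. There is a companion result for the Frobenius norm.

**Theorem 1.2** *For $f\in\mathcal F_2$, Theorem 1.1 holds with $\|B_i-B_j\|_F^2$ in place of $\|B_i-B_j\|_1$ and with $12$ in place of $8$. In particular, let $(w_{ij})$ be a Markov chain, reversible with respect to $\pi$, whose second largest eigenvalue is $1-\lambda<1$. Then*

$$\sum_{i,j}\pi_i\pi_j[A_i-A_j]_f\le\frac{12}{\lambda}\sum_{i,j}\pi_iw_{ij}[A_i-A_j]_f . \tag{2}$$

For example, if the matrices at adjacent vertices of an expander differ by rank $r$, then two random ones differ by rank $O(r)$ on average, however large the graph is. This is false over every finite field (Remark 4.1).

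The same argument applies to random signed sums.

**Theorem 1.3** *Let $A_1,\dots,A_N$ be $m\times n$ matrices and let $A=\sum_i\varepsilon_iA_i$, with independent uniform signs $\varepsilon_i$. There is a decomposition $A_i=C_i+D_i$ such that, for all $f\in\mathcal F_2$ simultaneously,*

$$\tfrac12\,\mathbb E[A]_f\le\Big[\big(\textstyle\sum_iC_iC_i^*\big)^{1/2}\Big]_f+\Big[\big(\sum_iD_i^*D_i\big)^{1/2}\Big]_f\le36\,\mathbb E[A]_f . \tag{3}$$

The averaging in Theorem 1.1 cannot be removed.

**Theorem 1.4** *Suppose that for every finite family of real $n\times n$ matrices $A_i$ there are matrices $B_i$ with*

$$\operatorname{rank}(A_i-A_j)/D\le\|B_i-B_j\|_1\le\operatorname{rank}(A_i-A_j)\quad\text{for all }i,j.$$

*Then $D\ge n/512$.*

The order is exact, since equidistant $B_i$ give $D=n$.

We now turn to completion. Call a set $\Omega$ of positions in an $n\times n$ matrix a *$(d,\gamma)$-pattern*, where $\gamma>0$, if it has $d$ positions in each row and column and its $0$–$1$ matrix has second singular value at most $\gamma d$. Bipartite Ramanujan graphs give $\gamma=2/\sqrt d$. Write $X_\Omega$ for $X$ with the entries outside $\Omega$ set to zero.

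**Theorem 1.5** *Let $\Omega$ be a $(d,\gamma)$-pattern with $d\ge2s$ and $\gamma\le1/(8s)$. Let $M$ have rank $s\ge1$ and all $s\times s$ minors nonzero. There is $p_0=p_0(M,\Omega)>0$ such that, for $0\le p\le p_0$, the only minimizer of (1) with $\mathcal A(X)=X_\Omega$ is $M$.*

Thus one Ramanujan pattern of degree at least $256s^2$ serves all such matrices, however coherent they are. The next estimate needs no assumption on $M$.

**Theorem 1.6** *Let $\Omega$ be a $(d,\gamma)$-pattern, $0<p\le1$ and $0<\epsilon<1$. Suppose $\|(\widetilde M-M)_\Omega\|_F\le\eta$, and let $\widehat X$ minimize $\|X\|_p^p$ subject to $\|(X-\widetilde M)_\Omega\|_F\le\eta$. Outside at most $\epsilon n$ rows and $\epsilon n$ columns,*

$$|\widehat X_{ij}-M_{ij}|\le\max\Big\{\frac{\|M\|_p}{\gamma n}\Big(\frac{4\gamma}{\epsilon}\Big)^{1/p},\ \frac{2\eta}{\sqrt{\gamma\epsilon nd}}\Big\}. \tag{4}$$

If $M$ has rank $s$ and $\gamma\le\epsilon/(8s)$, the first term is at most $2^{-1/p}\sigma_1(M)/(\gamma n)$.

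We next describe the closest earlier work. Average distortion was introduced by Rabinovich [20]; see [16] for its relation to spectral gaps. For $p\ge1$, Poincaré inequalities in Schatten classes come from Ricard's estimates for the Mazur maps [21]; see [1]. Such estimates also exist for each $0<p<1$ [22], with constants depending on $p$, and they do not reach the rank.

For $f(x)=x^p$, inequality (3) with constants depending on $p$ is the noncommutative Khintchine inequality. It is due to Lust-Piquard and Pisier [15] for $1\le p\le2$ and to Pisier and Ricard [19] for $0<p<1$. Cadilhac [6] extended it to interpolation spaces. Its rank case is akin to the comparison of commutative and noncommutative rank [8]. We know of no earlier version of Theorems 1.1–1.3 with absolute constants for all concave functions, or uniformly as $p\to0$.

Completion on expanders is studied in [11] under a max-norm bound and in [4] under incoherence. Generic matrices are treated in [18]. Recovery outside a few rows and columns appears in [12] for random samples.

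Our method adapts the scaling of Forster [7] and Gurvits [10], whose diagonal form gives rank bounds in [3]. We allow only contractions as scaling matrices. Singular values then never increase, and the optimality conditions bound the number of directions that are changed. Comparing subspaces through their orthogonal projections is an idea used in [14].

Theorems 1.1–1.3 are proved in §2 and Theorems 1.5 and 1.6 in §3. Some remarks follow in §4, and the Appendix contains the proof of Theorem 1.4.

## 2 Proof of Theorems 1.1, 1.2 and 1.3

For $q=1,2$ put $\nu_q(X)=\sum_i\min\{1,\sigma_i(X)\}^q$. As in [2], we reduce to these truncated functions.

**Lemma 2.1** *(a) On any finite subset of $[0,\infty)$, a function $f\in\mathcal F_q$ agrees with a finite sum $\sum_lc_l\min\{1,x/t_l\}^q$, where $c_l\ge0$ and $t_l>0$.*

*(b) For all $X,Z$ of the same size,*

$$\nu_q(X+Z)\le\nu_q(X)+\operatorname{rank}Z,\qquad \nu_q(X+Z)\le q\,\big(\nu_q(X)+\nu_q(Z)\big).$$

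**Proof.** (a) Interpolate $g$ linearly at nodes $0<x_1<\dots<x_r$. The slopes satisfy $a_1\ge\dots\ge a_r\ge a_{r+1}:=0$. At the nodes, $g(x)=\sum_l(a_l-a_{l+1})\min\{x,x_l\}$.

(b) If $K$ has rank $k$, then $\sigma_i(X-K)\ge\sigma_{i+k}(X)$. Together with truncation of the SVD, this gives

$$\nu_q(X)=\min_K\{\operatorname{rank}K+\|X-K\|_q^q\}.$$

Both inequalities follow from this formula. ■

In particular $[\,\cdot\,]_f$ is subadditive for $f\in\mathcal F_1$, which is Rotfel'd's inequality. The next lemma is our main tool.

**Lemma 2.2** *Let $A$ be a random $m\times n$ matrix with finitely many values. Let $\theta>0$, and let $h(x)=\log(1+x)$ or $h(x)=x$. There are a constant matrix $A_0$ and positive definite matrices $L\preceq I_m$, $R\preceq I_n$ such that $Y=L(A-A_0)R$ satisfies*

$$\mathbb E\,Yh'(Y^*Y)=0, \tag{5}$$

$$\mathbb E\,YY^*h'(YY^*)\preceq\theta I,\qquad \mathbb E\,Y^*Yh'(Y^*Y)\preceq\theta I, \tag{6}$$

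$$\operatorname{rank}(I-L)\le\tau/\theta,\qquad\operatorname{rank}(I-R)\le\tau/\theta, \tag{7}$$

*where $\tau$ is the common trace of the two expectations in (6).*

**Proof.** Over all admissible $A_0,L,R$, minimize

$$\mathbb E\operatorname{tr}h(Y^*Y)-2\theta\log\det L-2\theta\log\det R .$$

All three terms are nonnegative. On a sublevel set the determinants stay away from zero, so $L^{-1}$ and $R^{-1}$ are bounded. The values of $Y$ are bounded there too, and hence so is $A_0$. A minimizer therefore exists.

Varying $A_0$ changes $Y$ by an arbitrary constant matrix. This gives (5).

The objective depends on $L$ only through $G=L^2$, which ranges over $0\prec G\preceq I$. Put $\Lambda=\mathbb E\,YY^*h'(YY^*)$. The derivative with respect to $G$ in a Hermitian direction $K$ is

$$\operatorname{tr}\big[L^{-1}(\Lambda-\theta I)L^{-1}K\big].$$

Every direction $K\preceq0$ is feasible, so $\Lambda\preceq\theta I$. The direction $K=I-G$ is also feasible, so

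$$\operatorname{tr}\big[(\theta I-\Lambda)(L^{-2}-I)\big]\le0 .$$

Both factors are positive semidefinite, so their product vanishes. Thus $\Lambda$ acts as $\theta$ on the range of $I-L$. Since $\Lambda\succeq0$, we get $\theta\operatorname{rank}(I-L)\le\operatorname{tr}\Lambda=\tau$.

The argument for $R$ is the same, because $\operatorname{tr}h(Y^*Y)=\operatorname{tr}h(YY^*)$. ■

Let $P(Y)$ be the orthogonal projection onto the graph $\{(x,Yx)\}$. Explicitly,

$$P(Y)=\begin{bmatrix}I-S&\Psi^*\\ \Psi&T\end{bmatrix}, \tag{8}$$

where $S=Y^*Y(I+Y^*Y)^{-1}$, $T=YY^*(I+YY^*)^{-1}$ and $\Psi=Y(I+Y^*Y)^{-1}$.

**Lemma 2.3** *For $q=1,2$ we have $\|P(Y)-P(Z)\|_q^q\le2\nu_q(Y-Z)$.*

**Proof.** Write $P=P(Y)$ and $Q=P(Z)$. The columns of

$$U=\begin{bmatrix}I\\Z\end{bmatrix}(I+Z^*Z)^{-1/2}\quad\text{and}\quad V=\begin{bmatrix}-Y^*\\I\end{bmatrix}(I+YY^*)^{-1/2}$$

are orthonormal bases of the ranges of $Q$ and $I-P$. Moreover,

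$$V^*U=(I+YY^*)^{-1/2}(Z-Y)(I+Z^*Z)^{-1/2}.$$

Hence $\sigma_i((I-P)Q)\le\min\{1,\sigma_i(Y-Z)\}$. By symmetry the same bound holds for $P(I-Q)$. Finally, $P-Q=P(I-Q)-(I-P)Q$, and the two terms are orthogonal in the Frobenius inner product. ■

**Proof of Theorems 1.1 and 1.2.** We first treat $[\,\cdot\,]_f=\nu_q$. Let $A=A_i$ with probability $\pi_i$. Apply Lemma 2.2 with $h(x)=\log(1+x)$ and $\theta=1/2$, and set

$$B_i=2^{-1/q}P\big(L(A_i-A_0)R\big).$$

Since $L$ and $R$ are contractions, Lemma 2.3 gives $\|B_i-B_j\|_q^q\le\nu_q(A_i-A_j)$.

For the average, let $P=P(Y)$ and let primes denote an independent copy. In the notation of (8), Lemma 2.2 says that $\mathbb E\Psi=0$. It also says that $\bar S=\mathbb ES$ and $\bar T=\mathbb ET$ lie between $0$ and $I/2$ and have trace $\tau$. As $P^2=P$,

$$\mathbb E\|P-P'\|_F^2=2\operatorname{tr}\big(\mathbb EP-(\mathbb EP)^2\big)=2\operatorname{tr}(\bar S-\bar S^2)+2\operatorname{tr}(\bar T-\bar T^2)\ge2\tau . \tag{9}$$

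By (7), the matrix

$$(A-A')-(Y-Y')=(I-L)(A-A')+L(A-A')(I-R)$$

has rank at most $4\tau$. Lemma 2.1(b) therefore gives

$$\mathbb E\,\nu_q(A-A')\le4\tau+2q\,\mathbb E\,\nu_q(Y). \tag{10}$$

Let $q=2$. From $\min\{1,x\}^2\le2x^2/(1+x^2)$ we get $\mathbb E\nu_2(Y)\le2\tau$. By (9) and (10),

$$\mathbb E\,\nu_2(A-A')\le12\tau\le6\,\mathbb E\|P-P'\|_F^2=12\,\mathbb E\|B-B'\|_F^2 .$$

Let $q=1$. From $\min\{1,x\}\le(x+x^2)/(1+x^2)$ we get $\mathbb E\nu_1(Y)\le\tau+\mathbb E\|\Psi\|_1$. Since $\mathbb E\Psi'=0$,

$$2\,\mathbb E\|\Psi\|_1\le2\,\mathbb E\|\Psi-\Psi'\|_1\le\mathbb E\|P-P'\|_1 .$$

In the last step we used that deleting the diagonal blocks of a $2\times2$ block matrix does not increase the nuclear norm. The singular values of $P-P'$ are at most $1$, so (9) also gives $2\tau\le\mathbb E\|P-P'\|_1$. By (10),

$$\mathbb E\,\nu_1(A-A')\le6\tau+2\,\mathbb E\|\Psi\|_1\le4\,\mathbb E\|P-P'\|_1=8\,\mathbb E\|B-B'\|_1 .$$

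For general $f\in\mathcal F_q$, apply Lemma 2.1(a) to the singular values of all the differences $A_i-A_j$. Construct $B_i^{(l)}$ as above from the matrices $A_i/t_l$, and take $B_i=\bigoplus_lc_l^{1/q}B_i^{(l)}$.

Finally, vectors in a Euclidean space satisfy

$$\sum\pi_i\pi_j\|x_i-x_j\|^2\le\lambda^{-1}\sum\pi_iw_{ij}\|x_i-x_j\|^2 .$$

Applying this to the $B_i$ obtained for $q=2$ gives (2). ■

We will use two elementary facts below. For $x\ge0$ and $t>0$,

$$\min\{x,t\}\ge x-x^2/(4t). \tag{11}$$

For $G\succeq0$, with $e$ ranging over orthogonal projections,

$$\operatorname{tr}\min\{G,t\}=\min_e\{t\operatorname{rank}e+\operatorname{tr}(I-e)G\}. \tag{12}$$

Indeed, the matrix function $\min\{G,t\}$ is dominated by both $G$ and $tI$, and a spectral projection gives equality.

**Proof of Theorem 1.3.** Put $\kappa(t)=\mathbb E\operatorname{tr}\min\{A^*A,t\}$. Only finitely many singular values occur in (3). By Lemma 2.1(a), it suffices to find one decomposition such that, for all $t>0$,

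$$\tfrac12\kappa(t)\le\operatorname{tr}\min\Big\{\sum_iC_iC_i^*,\,t\Big\}+\operatorname{tr}\min\Big\{\sum_iD_i^*D_i,\,t\Big\}\le36\kappa(t). \tag{13}$$

The left inequality holds for every decomposition. It follows from Lemma 2.1(b) and Jensen's inequality, since (12) is concave in $G$.

For the right inequality we first fix $t$. Apply Lemma 2.2 with $h(x)=x$ and $\theta=t$. By (5), $A_0=0$, so $Y=\sum\varepsilon_iY_i$ with $Y_i=LA_iR$. By (6), the matrices $\sum Y_iY_i^*$ and $\sum Y_i^*Y_i$ are at most $tI$, and both have trace $\tau$. Pairing the signs gives

$$\mathbb E\operatorname{tr}(Y^*Y)^2\le\operatorname{tr}\Big(\sum_iY_i^*Y_i\Big)^2+\operatorname{tr}\Big(\sum_iY_iY_i^*\Big)^2+\sum_{i,j}\big|\operatorname{tr}\big((Y_i^*Y_j)^2\big)\big|\le3t\tau .$$

Here the last sum is at most $\sum_{i,j}\|Y_i^*Y_j\|_F^2=\operatorname{tr}(\sum_iY_iY_i^*)^2$. Since $\sigma_i(Y)\le\sigma_i(A)$, (11) yields $\kappa(t)\ge\tau/4$.

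Let $\mathcal E(k)$ be the minimum of $\sum_i\|(I-e)A_i(I-e')\|_F^2$ over projections $e,e'$ of rank at most $k$. If $e,e'$ project onto the ranges of $I-L$ and $I-R$, then $(I-e)A_i(I-e')=(I-e)Y_i(I-e')$. So (7) gives

$$\mathcal E(k)\le4\kappa(t)\quad\text{for }k=\lfloor4\kappa(t)/t\rfloor . \tag{14}$$

We now build a decomposition that does not depend on $t$. Choose optimal pairs $(e,e')$ for $k=1,2,4,\dots$, ending with the pair of identities once $k\ge\max\{m,n\}$. Let $e_j$ and $e_j'$ project onto the sums of the ranges chosen for $k\le2^j$. Their ranks are less than $2^{j+1}$. With $e_{-1}=e'_{-1}=0$, put

$$C_i=\sum_{a\le b}(e_a-e_{a-1})A_i(e_b'-e_{b-1}'),\qquad D_i=A_i-C_i .$$

The blocks of $(I-e_j)C_i$ and $D_i(I-e_j')$ partition those of $(I-e_j)A_i(I-e_j')$. By (12), the middle term of (13) is therefore at most $2^{j+2}t+\mathcal E(2^j)$ for every $j\ge0$. It is also at most $\mathcal E(0)$.

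Take $k$ as in (14). If $k=0$, we are done. Otherwise choose $j$ with $k\le2^j<2k$. The resulting bound is $8kt+4\kappa(t)\le36\kappa(t)$. ■

## 3 Proof of Theorems 1.5 and 1.6

Diagonal scaling preserves the sampling pattern. It gives the following substitute for restricted isometry.

**Lemma 3.1** *Let $\Omega$ be a $(d,\gamma)$-pattern, let $H$ be an $n\times n$ matrix, and let $t>0$. Put*

$$k=\frac{4\gamma n}{3}\Big(\nu_1(H/t)+\frac{n\|H_\Omega\|_F^2}{4dt^2}\Big).$$

*Outside at most $k$ rows and $k$ columns, $|H_{ij}|\le t/(\gamma n)$.*

**Proof.** Let $\theta=t/(\gamma n)$. Minimize

$$\|LHR\|_1-\theta\log\det L-\theta\log\det R$$

over diagonal $L,R$ with diagonal entries in $(0,1]$. A minimizer exists as in Lemma 2.2.

Let $Y=LHR=U\Sigma V^*$ be the reduced SVD. Let $a_i$ and $b_j$ be the rows of $U\Sigma^{1/2}$ and $V\Sigma^{1/2}$. Then $Y_{ij}=\langle a_i,b_j\rangle$ and $\sum\|a_i\|^2=\sum\|b_j\|^2=\|Y\|_1$.

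The rank of $LHR$ is constant, so its nuclear norm is smooth in $L$ and $R$. Its derivative with respect to $\log L_{ii}$ is $(U\Sigma U^*)_{ii}=\|a_i\|^2$. Hence $\|a_i\|^2\le\theta$, with equality when $L_{ii}<1$. The same holds for the $b_j$. Thus at most $\|Y\|_1/\theta$ rows and at most $\|Y\|_1/\theta$ columns are rescaled, and elsewhere $|H_{ij}|=|Y_{ij}|\le\theta$.

It remains to bound $\|Y\|_1$. The matrix with entries $Z_{ij}=|Y_{ij}|^2=\langle a_i\otimes\bar a_i,b_j\otimes\bar b_j\rangle$ satisfies

$$\|Z\|_1\le\Big(\sum_i\|a_i\|^4\Big)^{1/2}\Big(\sum_j\|b_j\|^4\Big)^{1/2}\le\theta\|Y\|_1 .$$

The $0$–$1$ matrix of $\Omega$ is within $\gamma d$, in operator norm, of the matrix with all entries $d/n$. Pairing their difference with $Z$, as in [11], we obtain

$$\|Y\|_F^2\le\frac nd\|Y_\Omega\|_F^2+\gamma n\theta\|Y\|_1\le\frac nd\|H_\Omega\|_F^2+t\|Y\|_1 .$$

Since $\sigma_i(Y)\le\sigma_i(H)$, (11) now gives

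$$t\,\nu_1(H/t)\ge\|Y\|_1-\frac{\|Y\|_F^2}{4t}\ge\frac34\|Y\|_1-\frac{n\|H_\Omega\|_F^2}{4dt}.$$

This says that $\|Y\|_1/\theta\le k$. ■

**Proof of Theorem 1.5.** Call $X$ feasible if $X_\Omega=M_\Omega$.

*Step 1: a feasible $X$ of rank at most $s$ equals $M$.* Apply Lemma 3.1 to $H=X-M$. Here $\nu_1(H/t)\le2s$, so $k\le n/3$. Let $t\to0$. Only finitely many exceptional sets are possible, so $X=M$ on a block $\mathcal I\times\mathcal J$ with $|\mathcal I|,|\mathcal J|\ge2n/3\ge s$.

Write $M_{ij}=\langle u_i,v_j\rangle$ with vectors of dimension $s$. By the hypothesis on minors, any $s$ of the $u_i$ are independent, and so are any $s$ of the $v_j$. The common block has rank $s$, so its factorization is unique up to a change of basis. We may therefore write $X_{ij}=\langle u_i',v_j'\rangle$ with $u_i'=u_i$ on $\mathcal I$ and $v_j'=v_j$ on $\mathcal J$.

Let $\mathcal S=\{i:u_i'\ne u_i\}$ and $\mathcal T=\{j:v_j'\ne v_j\}$. Suppose that $b=\max\{|\mathcal S|,|\mathcal T|\}$ is positive, and note that $b\le n/3$.

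If $i\in\mathcal S$, $j\notin\mathcal T$ and $(i,j)\in\Omega$, then $\langle u_i'-u_i,v_j\rangle=0$. For fixed $i$ this happens for at most $s-1$ indices $j$. So each row in $\mathcal S$ has more than $d/2$ observed positions in $\mathcal T$, and the same holds with rows and columns exchanged. As for expander codes [23], we compare this with the spectral bound:

$$\frac{db}2<|\Omega\cap(\mathcal S\times\mathcal T)|\le\frac dnb^2+\gamma db\le\Big(\frac13+\frac18\Big)db .$$

This is impossible, so $X=M$. The case $p=0$ is proved.

*Step 2: there is $c\in(0,1]$ with $\sigma_s(X)\ge c$ for all feasible $X$.* Otherwise, truncating SVDs gives matrices $X_l$ of rank less than $s$ with $\eta_l=\|(X_l-M)_\Omega\|_F\to0$. Apply Lemma 3.1 to $X_l-M$, with positive $t_l\to0$ such that $4dt_l^2\ge n\eta_l^2$. The rank of $X_l-M$ is at most $2s-1$, so again $k\le n/3$. Along a subsequence, a fixed $s\times s$ block of $X_l$ converges to the corresponding block of $M$. The former blocks are singular and the latter is not, which is a contradiction.

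*Step 3: conclusion.* Let $0<p\le1$. A minimizer $X$ of (1) exists by coercivity. We have $\|M\|_p^p\le s+K_1p$ for a constant $K_1$ depending only on $M$. Since $x^p\ge1+p\log x$, it follows that $\sum_{i\le s}\log\sigma_i(X)\le K_1$. By Step 2, $\sigma_1(X)\le e^{K_1}c^{1-s}$. So all minimizers lie in a compact semialgebraic set $\mathcal K$ of feasible matrices that does not depend on $p$.

We use the Łojasiewicz inequality [5, §2.6]. If $\phi,\psi$ are continuous semialgebraic functions on a compact semialgebraic set and $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le K_2|\phi|^a$ for some $K_2,a>0$. By Step 1, it gives

$$\|X-M\|_F\le K_2\,\sigma_{s+1}^a(X)\quad\text{on }\mathcal K.$$

Minimality, Step 2 and Weyl's inequality yield

$$\sigma_{s+1}^p(X)\le\sum_{i\le s}\big(\sigma_i^p(M)-\sigma_i^p(X)\big)\le\frac{sp}{c}\|X-M\|_F\le\frac{spK_2}{c}\,\sigma_{s+1}^a(X).$$

As $\mathcal K$ is bounded, this first shows that $\sigma_{s+1}(X)<1$ for small $p$. If moreover $p\le a$ and $spK_2<c$, it forces $\sigma_{s+1}(X)=0$. Step 1 then gives $X=M$. ■

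**Proof of Theorem 1.6.** Let $H=\widehat X-M$. Since $M$ satisfies the constraint, $\|H_\Omega\|_F\le2\eta$ and $\|H\|_p^p\le2\|M\|_p^p$. We may assume $M\ne0$. Let $t$ be $\gamma n$ times the right side of (4). Then

$$\nu_1(H/t)\le\frac{\|H\|_p^p}{t^p}\le\frac{\epsilon}{2\gamma},\qquad\frac{n\|H_\Omega\|_F^2}{4dt^2}\le\frac{\epsilon}{4\gamma}.$$

Lemma 3.1 applies with $k\le\epsilon n$. ■

## 4 Remarks

**Remark 4.1 (Finite fields)** On $\mathbb F_q^{n\times n}$, consider the chain that adds $uv^\top$ with $u,v$ independent and uniform. The character indexed by a matrix $\Theta$ has eigenvalue $\Pr(\Theta v=0)=q^{-\operatorname{rank}\Theta}$. Hence $\lambda\ge1/2$.

Each step has rank at most one. The kernel of a uniform random matrix has fewer than two elements on average, so by Jensen's inequality its expected rank exceeds $n-1$. Thus (2) fails over $\mathbb F_q$ for large $n$, whatever constant replaces $12$. By Theorem 1.2, every embedding of $\mathbb F_q^{n\times n}$ into complex matrices distorts rank distances by a factor of at least $(n-1)/24$.

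**Remark 4.2 (Constants)** We have not optimized $8$, $12$ or $36$. A symmetric two-state chain shows that the constant in (2) is at least $1/\lambda$ for every nonzero $f$. In terms of quasi-norms, (3) has constants $e^{O(1/p)}$. The scalar sum $\varepsilon_1+\varepsilon_2$ shows that this growth is necessary as $p\to0$.

**Remark 4.3 (The exponent $p_0$)** In Theorem 1.5, $p_0$ must depend on $M$. Suppose $(1,1)\notin\Omega$, and let $M=uu^\top$ with $u=(K,1,\dots,1)^\top$. Setting the $(1,1)$ entry to zero gives a feasible matrix with quasi-norm $O(K)$, whereas $\|M\|_p>K^2$. So for each fixed $p>0$, including $p=1$, recovery fails when $K$ is large. Theorems 1.5 and 1.6 concern global minimizers, and we make no claim about computing them efficiently.

## 5 Appendix

### 5.1 Proof of Theorem 1.4

We first construct a substitute for the Mazur map. For a matrix $Y$, let $\mathcal H(Y)$ be the function $t\mapsto P(Y/t)-P(0)$, viewed in $L_2(0,\infty)$ with the Frobenius norm. Integrating Lemma 2.3 gives

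$$\|\mathcal H(Y)-\mathcal H(Z)\|^2\le4\|Y-Z\|_1 . \tag{15}$$

In the notation of (8), $Y=2\int_0^\infty\Psi(Y/t)S(Y/t)\,dt$, because $\int_0^\infty\sigma^3t(t^2+\sigma^2)^{-2}dt=\sigma/2$. Both $\Psi$ and $-S$ are blocks of $\mathcal H(Y)$. The Cauchy–Schwarz inequality and (15) therefore give

$$\|Y-Z\|_1\le4\|\mathcal H(Y)-\mathcal H(Z)\|\big(\|Y\|_1^{1/2}+\|Z\|_1^{1/2}\big). \tag{16}$$

Next we average over translations, a standard device in embedding theory. Regard $\Gamma=\mathbb R^{n\times n}$ as a discrete abelian group, with an invariant mean $\mathfrak m$. For each finite $F\subset\Gamma$, let $B_F$ be the assumed embedding. Write $\lim_F$ for the limit along an ultrafilter that contains $\{F:x\in F\}$ for every $x\in\Gamma$. Put

$$\rho(g)=\mathfrak m_x\lim_F\|B_F(x+g)-B_F(x)\|_1,\qquad\rho^*=\sup_g\rho(g).$$

Then $n/D\le\rho(I)\le\rho^*\le n$. It suffices to show that $\rho^*\le512$.

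Let $\mathbb M=\mathfrak m_y\mathfrak m_x\lim_F$. Define $\xi_g=B_F(x+g)-B_F(x+y)$, with value zero if either point is outside $F$. Then

$$\mathbb M\|\xi_g\|_1\le\rho^*,\qquad\mathbb M\|\xi_g-\xi_0\|_1=\rho(g).$$

The kernel $\mathbb M\langle\mathcal H(\xi_g),\mathcal H(\xi_{g'})\rangle$ is positive semidefinite. It is also translation invariant, since the substitution $(x,y)\mapsto(x+a,y-a)$ turns $\xi_g$ into $\xi_{g+a}$. So it equals $\langle U_gv,U_{g'}v\rangle$ for a unitary representation $U$ of $\Gamma$ and a vector $v$. Put $\psi(g)=\|U_gv-v\|^2$. By (15) and (16),

$$\psi(g)\le4\operatorname{rank}g,\qquad\rho(g)\le8\sqrt{\rho^*\psi(g)}. \tag{17}$$

Removing the invariant component of $v$ does not change $\psi$, so assume that it is zero. For $u\in\mathbb R^n$, let $Q_u$ project onto the vectors fixed by the subgroup $\{uz^\top:z\in\mathbb R^n\}$. On this subgroup $\psi\le4$, and $Q_uv$ lies in the closed convex hull of the orbit of $v$. Hence

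$$\|v\|^2-\|Q_uv\|^2\le2 .$$

Choose $u_1,\dots,u_K$ such that any $n$ of them span $\mathbb R^n$. The projections $Q_{u_i}$ commute, and the product of any $n$ of them annihilates $v$. Therefore $\sum_i\|Q_{u_i}v\|^2\le(n-1)\|v\|^2$. Letting $K\to\infty$ gives $\|v\|^2\le2$, so $\psi\le8$ on all of $\Gamma$. Now (17) yields $\rho^*\le8\sqrt{8\rho^*}$, that is, $\rho^*\le512$. ■
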